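# High-Dimensional Kernel Regression under Covariate Shift: Negative Weights and the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many samples are needed before some re-weighting of high-dimensional kernel ridge regression removes a covariate shift, that is, centers the estimator at the ridge solution of the test distribution. We allow weights of either sign that depend on the whole design. Under a mild regularity condition, the shift can be removed exactly when Kish's effective sample size $n_{\rm eff}=n/\mathbb E_p w^2$ exceeds the degrees of freedom $\mathcal N_2$ of that solution. The smallest possible variance, per unit of noise, is $\mathcal N_2/(n_{\rm eff}-\mathcal N_2)$. An explicit estimator attains it by giving negative weight to the most important samples. Nonnegative weights have a different threshold, governed by the largest values of the density ratio $w$. In particular, they cannot remove a Gaussian mean shift at any constant ratio of sample size to dimension. The results cover inner-product and radial kernels at every polynomial scaling.

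## 1 Introduction

Under covariate shift, the training inputs follow a law $p$, the test inputs follow a law $q$, and the regression function $f$ is the same. Importance weighting (IW) multiplies each loss by $w=\mathrm dq/\mathrm dp$ (Shimodaira, 2000). For kernel ridge regression (KRR) with fixed dimension and regularization, the weighted estimator then converges to

$$f_\lambda=\arg\min_{g\in\mathcal H}\ \|g-f\|_q^2+\lambda\|g\|_{\mathcal H}^2 ,$$

which does not involve $p$. A rule of thumb from survey sampling describes the price: $n$ weighted samples are worth about $n/\mathbb E_pw^2$ samples from $q$ (Kish, 1965).

In high dimensions, Chen, Liu, Suzuki and Cevher (2024) interpret a general weighting $\overline w$ as a data-dependent regularization. It enters the estimator only through a diagonal matrix added to the kernel matrix $K$:

$$\hat f(x)=K(x,X)(K+\Delta)^{-1}y,\qquad \Delta={\rm diag}(\lambda n/\overline w_i).\tag{1}$$

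They bound the bias and variance of a given weighting. Their viewpoint also suggests an inverse problem, because (1) makes sense for diagonals of either sign, chosen after seeing the inputs:

> *When is there a diagonal that centers the estimator at $f_\lambda$ for every $f$, and how much variance must it cost?*

We answer both parts with sharp constants. The optimal diagonal is the IW diagonal minus one scalar, which is computed from the data.

### 1.1 Contributions

Let $\mathcal N_1\ge\mathcal N_2$ be the two usual degrees of freedom of $f_\lambda$, defined in Section 2.1.

- We construct a re-weighting that is asymptotically centered at $f_\lambda$ whenever $n_{\rm eff}>\mathcal N_2$, and we compute its risk (Theorem 4.1). The ratio may be unbounded and the target need not lie in the RKHS.
- We prove a matching lower bound over all regular signed weights, however they depend on the design (Theorem 4.2). Kish's rule is therefore exact for the best re-weighting.
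- We show that nonnegative weights need $w\le n/\mathcal N_1$, up to a vanishing excess, and that this constant is sharp (Theorem 4.4).

### 1.2 Related works

**Covariate shift.** The second moment of $w$ appears in the learning bounds of Cortes et al. (2010). Rates for weighted KRR are given by Ma et al. (2023), Gogolashvili et al. (2023) and Liu et al. (2026). These works concern regimes in which the variance vanishes. We treat degrees of freedom proportional to $n$, where the constants decide what is possible.

**Corrected weights.** The closest results correct the inversion bias of random sampling. Niu et al. (2025) introduce a leverage correction, and Niu et al. (2026) apply it to subsampled least squares. For flat leverage scores their weights are $w/(1-w\mathcal N_1/n)$. Ours take the same form asymptotically, so this formula is not new. Their theory needs no distributional assumptions, but requires $n\gtrsim\|w\|_\infty\mathcal N_1\log\mathcal N_1$, which keeps every denominator near one. Celentano and Wainwright (2023, Appendix N.3) adjust inverse propensity weights for degrees of freedom in a Gaussian linear model under strict overlap, with the adjustment kept below the smallest propensity.

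We show that, for concentrated features, the correction remains valid after the denominators change sign. We also locate the point where it stops working and prove that no regular re-weighting goes further. To our knowledge these three statements are new.

**Random matrix theory.** Exact risks are known for unweighted ridge and kernel regression (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). Du and Patil (2024) treat weights that are asymptotically free from the features, and Kolossov et al. (2024) treat data selection by a surrogate model. Negative scalar ridge is studied by Kobak et al. (2020), Wu and Xu (2020) and Patil et al. (2024). Our diagonal has both signs and depends on the features.

From Cheng and Montanari we take the idea of revealing samples one at a time while moving the regularization. Following a spectral potential along rank-one updates goes back to Batson et al. (2012). The leave-one-out step of our lower bound is standard (Bai and Zhou, 2008), and our addition is to make it uniform over all diagonals.

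**Notations.** For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_s$ is the Schatten norm. For functions, $\|\cdot\|_p$ and $\|\cdot\|_q$ are the $L^2(p)$ and $L^2(q)$ norms. The transpose $\top$ does not conjugate. Constants $C$ do not depend on $n$ or $d$.

**Organization.** Sections 2 and 3 give the setting and assumptions, Section 4 states the results, and Section 5 concludes. Proofs are in Appendix A.

## 2 Problem Settings

**Data generation process:** We observe $y_i=f(x_i)+\varepsilon_i$ for $i\le n$, where the $x_i\in\mathbb R^d$ are i.i.d. from $p$. The noise is i.i.d., independent of $X=(x_1,\dots,x_n)$, and centered with fixed variance $\sigma_\varepsilon^2$. We let $n\to\infty$, and $d,p,q,K,f,\lambda$ may vary with $n$.

**Re-weighting in covariate shift:** Write $w_i=w(x_i)$, $W={\rm diag}(w_i)$, $\chi=\mathbb E_pw^2$ and $n_{\rm eff}=n/\chi$.

### 2.1 RKHS and kernels

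The kernel satisfies $K(x,x)\le1$ and has a separable RKHS $\mathcal H$, with feature map $\phi(x)=K(x,\cdot)$. Let $\Sigma=\mathbb E_q\phi\phi^\top$ be the integral operator of $q$, acting on $\mathcal H$. Then $f_\lambda=(\Sigma+\lambda)^{-1}\mathbb E_q[f\phi]$. Define

$$S=\Sigma(\Sigma+\lambda)^{-1},\qquad \mathcal N_1={\rm Tr}\,S,\qquad \mathcal N_2={\rm Tr}\,S^2,\qquad \rho=\mathcal N_2/n_{\rm eff}.$$

### 2.2 Regression with signed weights

A *rule* chooses $\Delta\in(\mathbb R\cup\{\infty\})^n$ as a measurable, possibly randomized, function of $X$. It may use $p$, $q$, $K$ and $\lambda$, but not the labels. The value $\infty$ discards a point and the value $0$ interpolates it. We require $K+\Delta$ to be invertible on the retained points, and write $Q$ for its inverse, padded with zeros.

The estimator (1) is then $\hat f=\sum_iy_ig_i$, where $g_i=\sum_jQ_{ji}\phi(x_j)$. We measure a rule by

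$$\mathsf B=\sup\big\{\|\mathbb E\hat f-f_\lambda\|_q:\ f\text{ bounded},\ \|f\|_p+\|f\|_q\le1\big\},\qquad \mathsf V=\mathbb E\sum_i\|g_i\|_q^2 .$$

Label noise contributes $\sigma_\varepsilon^2\mathsf V$ to the expected excess risk.

## 3 Assumptions

Assumptions 3.1–3.3 hold throughout.

### 3.1 Assumptions on kernel and data distribution

**Assumption 3.1 (Concentrated features).** There is $\epsilon\in(0,\frac12]$ such that, for every $k\ge1$ and every bounded operator $A$ on $\mathcal H$,

$$\big\|\phi^\top A\phi-\mathbb E_p\phi^\top A\phi\big\|_{L^k(p)}\le C_kn^{-\epsilon}\|A\|.$$

**Remark:** Suppose that $n\le d^{O(1)}$ and that $\phi$ is $Cd^{-1/2}$-Lipschitz. The latter holds for radial kernels $h(-\|x-x'\|^2/d)$, and for inner-product kernels $h(\langle x,x'\rangle/d)$ on the sphere of radius $\sqrt d$, whenever $h$ is Lipschitz. Then $\phi^\top A\phi$ is $2C\|A\|d^{-1/2}$-Lipschitz. Under a Poincaré inequality with bounded constant, a 1-Lipschitz function has bounded centered moments of every order (Gromov and Milman, 1983). So the assumption holds on the sphere and for Gaussian laws with bounded covariance.

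It also holds when $x$ is a bounded linear image of independent sub-Gaussian coordinates $z_j$, provided that $\|D\phi\|\le Cd^{-1/2}$ and $\|D^2\phi\|\le C/d$ on the convex hull of the support. In that case the squared changes from resampling each coordinate sum to at most $C\|A\|^2(1+\max_j|z_j-z_j'|^4)/d$, and the moment Efron–Stein inequality applies (Boucheron et al., 2013, Chapter 15).

**Assumption 3.2 (Moments of the ratio).** $\mathbb E_pw^k\le C_k$ for every $k$.

**Remark:** This follows from the ratio assumption of Chen et al. (2024) when its constants are dimension-free. It also admits log-normal ratios. The function $w$ need not be smooth or low-dimensional.

### 3.2 Assumptions on model

**Assumption 3.3 (Regularization).** $1/C\le\lambda n\le C$.

**Remark:** Since $\mathcal N_1\le1/\lambda$, regularization of a larger order leaves only $o(n)$ degrees of freedom.

**Definition 1.** A rule is *regular* if

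$$\lim_{t\to\infty}\limsup_n\ \tfrac1n\,\mathbb E\,\#\{\text{eigenvalues of }Q\text{ of modulus greater than }t\}=0.$$

It *corrects the shift* if it is regular, $\mathsf V=O(1)$ and $\mathsf B\to0$.

**Remark:** Regularity only prevents a positive fraction of the spectrum of $K+\Delta$ from collapsing to zero. It holds if $\mathbb E\,{\rm Tr}|Q|=O(n)$, hence for all nonnegative weights with $\mathbb E\sum_i\overline w_i=O(n)$. These include IW, clipped IW and kernel mean matching (Huang et al., 2006). If $K\succeq I/C$ with high probability, as in Chen et al. (2024), every nonnegative rule is regular.

## 4 Main results

We first construct the estimator, then show that it is optimal, and finally restrict the sign of the weights.

### 4.1 Correcting the shift

Discard the points with $w_i=0$, and put $\hat f=0$ if none remain. For $c$ below the spectrum of $K+\lambda nW^{-1}$, let

$$Q(c)=(K+\lambda nW^{-1}-cI)^{-1}.$$

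Its trace increases from $0$ to $\infty$ in this range. Hence there is a unique $\hat c$ with

$${\rm Tr}\,Q(\hat c)=\frac{{\rm Tr}\,W}{\lambda n},\qquad\text{and we set}\qquad \hat f(x)=K(x,X)\,Q(\hat c)\,y .\tag{2}$$

This uses the same inputs as ordinary IW. For $w\equiv1$, the trace equation is the estimate of the effective ridge used by Jacot et al. (2020).

**Theorem 4.1 (Exact correction).** *Suppose that $\limsup\rho<1$. The estimator (2) has the following properties.*

1. *$\|\mathbb E\hat f-f_\lambda\|_q\le Cn^{-\epsilon/5}\|f\|_q$ for every $f\in L^2(q)$.*
2. *If $\|f\|_{L^8(q)}=O(1)$, then*
$$\mathbb E\|\hat f-f\|_q^2=\|f_\lambda-f\|_q^2+\frac{\mathcal N_2}{n_{\rm eff}-\mathcal N_2}\left(\sigma_\varepsilon^2+\frac{\mathbb E_p[w^2(f-f_\lambda)^2]}{\mathbb E_pw^2}\right)+O(n^{-\epsilon/5}).$$
3. *For the same $f$, $\ \sup_{\|h\|_q\le1}\mathbb E\langle\hat f-f_\lambda,h\rangle_q^2=O(n^{-\epsilon/5})$.*

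*In particular, (2) corrects the shift, with $\mathsf V=\mathcal N_2/(n_{\rm eff}-\mathcal N_2)+o(1)$.*

**Remark:** The proof (Appendices A.2 and A.3) shows that $\hat c$ concentrates at $\lambda\mathcal N_1$. The weights are

$$\overline w_i=\frac{w_i}{1-w_i\hat c/(\lambda n)}.$$

As $w_i$ grows, $\overline w_i$ reaches $+\infty$ near $w_i=n/\mathcal N_1$ and then becomes negative. The most important points thus receive leverage greater than one, which is more than interpolation would give them. The matrix $K+\Delta$ remains positive definite.

The value of $\mathsf V$ is the one that the same theorem gives for $n_{\rm eff}$ unshifted samples from $q$. By part 3, each linear functional of $f_\lambda$ is estimated consistently, even though the total variance need not vanish.

### 4.2 Variance lower bound

**Theorem 4.2 (Optimality).** *If a rule corrects the shift, then $\limsup\rho<1$ and*

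$$\mathsf V\ge\frac{\mathcal N_2}{n_{\rm eff}-\mathcal N_2}-o(1).$$

**Corollary 4.3 (Threshold).** *Some rule corrects the shift if and only if $\limsup\mathcal N_2/n_{\rm eff}<1$.*

**Remark:** A rule may optimize its $n$ weights against the realized kernel matrix, so a limit theorem for one fixed weighting does not suffice. Lemma A.4 gives a deterministic equivalent that holds for all diagonals at once. Theorem 4.2 is deduced from it in Appendix A.5.

### 4.3 Nonnegative weights

**Theorem 4.4 (Threshold without negative weights).** *Suppose that $\liminf\mathcal N_2/n>0$. If a rule with values in $[0,\infty]^n$ corrects the shift, then*

$$\mathbb E_p\,(w-n/\mathcal N_1)_+\to0 .$$

*Conversely, such a rule exists if $\limsup\|w\|_\infty\mathcal N_1/n<1$.*

**Discussion on a Gaussian shift:** Take $p=N(0,I_d)$ and $q=N(\mu,I_d)$, with $\|\mu\|>0$ fixed, and $K(x,x')=e^{-\|x-x'\|^2/d}$. The ratio is log-normal and $\chi=e^{\|\mu\|^2}$. The eigenvalue of $\Sigma$ at degree $k$ is $(1+o(1))e^{-2}(2/d)^k$, with multiplicity $\binom{d+k-1}{k}$ (Rasmussen and Williams, 2006, Section 4.3.1).

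Fix $k\ge1$ and $t,\zeta>0$, and let $\lambda=te^{-2}(2/d)^k$ and $n\sim\zeta d^k$. Then $\mathcal N_2\sim d^k/(k!(1+t)^2)$. Signed weights can correct the shift exactly when

$$\zeta>\frac{e^{\|\mu\|^2}}{k!\,(1+t)^2}.$$

Nonnegative weights cannot correct it for any $\zeta$, because the law of $w$ is fixed and unbounded while $n/\mathcal N_1=O(1)$.

## 5 Conclusion

The effective sample size determines both when re-weighting can remove a high-dimensional covariate shift and how much variance this costs. Reaching the limit generally requires negative weights. Our estimator assumes that $w$ is known, and our lower bounds concern regular rules that do not use the labels. Optimality is among centered rules, so a biased estimator may still have smaller excess risk for a particular target.

## A Proofs

### A.1 Preliminaries

We take $n$ large, and call a probability *negligible* if it is $O(n^{-D})$ for every $D$. Let $\Phi:\mathcal H\to\mathbb R^n$ have rows $\phi_i^\top=\phi(x_i)^\top$, so that $K=\Phi\Phi^\top$. Put

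$$\psi=(n(\Sigma+\lambda))^{-1/2}\phi,\qquad a=\sqrt w\,\psi,\qquad\tau(A)={\rm Tr}(SA)/n .$$

Then $\|\psi\|\le C$, $\mathbb E_paa^\top=S/n$, $\tau(I)=\mathcal N_1/n$ and $\chi\tau(S)=\rho$. Since $|\mathbb E_qF-\mathbb E_pF|\le\sqrt\chi\,\|F-\mathbb E_pF\|_p$, Assumption 3.1 gives

$$\|\phi^\top A\phi-{\rm Tr}\,\Sigma A\|_{L^k(p)}+\|\psi^\top A\psi-\tau(A)\|_{L^k(p)}\le C_kn^{-\epsilon}\|A\|.\tag{3}$$

### A.2 Positivity

Assume $\limsup\rho<1$. We first study the deterministic value $c_0=\lambda\mathcal N_1$.

Work on $\mathcal H\oplus\mathbb R^n$, extending vectors and operators by zero. Let $\Pi$ be the projection onto $\mathcal H$ and $(e_k)$ the standard basis of $\mathbb R^n$. Let $t_k=k/n$, let $A_k$ have rows $a_1^\top,\dots,a_k^\top$, and let $D_k={\rm diag}(1-w_i\tau(I))_{i\le k}$. Define

$$M_k=\begin{pmatrix}I-t_kS&A_k^\top\\A_k&-D_k\end{pmatrix},\qquad\Gamma_k=D_k+A_k(I-t_kS)^{-1}A_k^\top .$$

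Since $(I-S)^{-1}=(\Sigma+\lambda)/\lambda$,

$$\Gamma_n=I+(\lambda n)^{-1}W^{1/2}(K-c_0I)W^{1/2}.\tag{4}$$

When they exist, put $G_k=M_k^{-1}$ and $H_k=(M_{k-1}-S/n)^{-1}$. Then $G_0=\Pi$, $H_ke_k=0$, and the lower right block of $G_k$ is $-\Gamma_k^{-1}$. The resolvent identity and the Schur complement formula give

$$H_k-G_{k-1}=\tfrac1nH_kSH_k-\tfrac1{n^2}H_kSG_{k-1}SH_k,\qquad G_k=H_k-\pi_k^{-1}v_kv_k^\top,\tag{5}$$

where $v_k=H_ka_k-e_k$ and $\pi_k=1+w_k(\psi_k^\top H_k\psi_k-\tau(I))$.

Fix $\delta=\epsilon/100$ and an even integer $s\ge200/\delta$. Set

$$S_2=n\mathbb E_p[w\,aa^\top],\qquad T=n\mathbb E_p[(1+w)^saa^\top],\qquad R=(I+T)^{1/2},$$

where $R$ is the identity on $\mathbb R^n$. We have $S,S_2\preceq T$ and ${\rm Tr}\,T\le Cn$. Truncating $(1+w)^s$ at an arbitrarily small power of $n$ shows that $\|T\|\le n^{o(1)}$.

Fix a deterministic $B_0$ with $0\preceq B_0\preceq\Pi$, and let $\mathcal B=\{S,S_2,B_0,R^2\}$. Each $B\in\mathcal B$ satisfies $\tau(B)\le C$ and acts on $\mathbb R^n$ as $\beta I$, where $\beta=1$ for $R^2$ and $\beta=0$ otherwise. Put

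$$\nu_k=\tau(G_k)-\tau(I),\qquad u_k(B)=\tau(G_kBG_k),\qquad\bar u_k(B)=\frac{\tau(B)+\beta t_k\tau(S)}{1-\rho t_k}.$$

Call the index $k$ *good* if

$$\Gamma_k\succ0,\qquad\|G_k\|\le n^\delta,\qquad|\nu_k|\le n^{-\epsilon/2},\qquad\max_{B\in\mathcal B}|u_k(B)-\bar u_k(B)|\le n^{-\epsilon/4}.$$

The index $0$ is good. If $k-1$ is good, then $H_k$ exists, $\|H_k\|\le2n^\delta$ and $\|H_k-G_{k-1}\|\le2n^{2\delta-1}$. In that case call $x_k$ *typical* if $w_k\le n^\delta$ and

$$|\psi_k^\top A\psi_k-\tau(A)|\le n^{\delta-\epsilon}\|A\|\quad\text{for }A=H_k,\ H_kBH_k,\ H_kSH_kBH_k\quad(B\in\mathcal B).$$

Let $\mathcal E_k$ be the event that all indices below $k$ are good and $x_1,\dots,x_{k-1}$ are typical. Let $\mathcal E_k'=\mathcal E_k\cap\{x_k\text{ typical}\}$ and $\Omega=\mathcal E_{n+1}$. Write $\mathbb E_k$ for expectation given the first $k-1$ observations. On $\mathcal E_k$, the conditional probability that $x_k$ is atypical is negligible, by (3) and Assumption 3.2.

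**Lemma A.1.** $\mathbb P(\Omega^c)=O(n^{-150})$.

*Proof.* It suffices to show that $\mathbb P(\mathcal E_k'\setminus\mathcal E_{k+1})=O(n^{-190})$ uniformly in $k$. Work on $\mathcal E_k'$ and write $H=H_k$.

*Step 1: the sign.* Typicality gives

$$\pi_k=1+w_k\big(\nu_{k-1}+O(n^{2\delta-\epsilon})\big)=1+O(n^{\delta-\epsilon/2}).\tag{6}$$

The operator $M_{k-1}-tS/n$ is invertible for all $t\in[0,1]$. By continuity of its Schur complement, the leading $(k-1)\times(k-1)$ block of $\Gamma_k$ is positive definite. Since $(\Gamma_k^{-1})_{kk}=1/\pi_k>0$, we get $\Gamma_k\succ0$.

*Step 2: the traces.* Note that $v_k^\top Bv_k=w_k\psi_k^\top HBH\psi_k+\beta$ and $v_k^\top SHBv_k=w_k\psi_k^\top HSHBH\psi_k$. Substituting (5), and using (6) and typicality, we obtain

$$n(\nu_k-\nu_{k-1})=(1-w_k)u_{k-1}(S)+O\big(w_k^2|\nu_{k-1}|+n^{4\delta-\epsilon}\big),$$

$$n\big(u_k(B)-u_{k-1}(B)\big)=2(1-w_k)\tau(HSHBH)+u_{k-1}(S)\big(w_k^2u_{k-1}(B)+w_k\beta\big)+O(n^{-\epsilon/3}).$$

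The same identities hold at every earlier step $j$, and we sum them. The centered variables $w_j-1$ and $w_j^2-\chi$ have coefficients which, multiplied by $1_{\mathcal E_j}$, are predictable and $O(n^{4\delta})$. By Burkholder's inequality, all the resulting partial sums divided by $n$ are $O(n^{5\delta-1/2})$, outside an event of negligible probability. Likewise $n^{-1}\sum_jw_j^2\le\chi+1$.

Gronwall's inequality now gives $|\nu_k|\le Cn^{5\delta-\epsilon}$. We also obtain

$$u_k(B)=\tau(B)+\frac1n\sum_{j<k}u_j(S)\big(\chi u_j(B)+\beta\big)+O(n^{-\epsilon/3}).$$

The sequence $\bar u$ satisfies this recursion with error $O(1/n)$, and all summands are bounded. A second use of Gronwall's inequality gives $\max_B|u_k(B)-\bar u_k(B)|\le Cn^{-\epsilon/3}$.

*Step 3: the norm.* Define the trace class operators $Y_k=R(G_k-\Pi)R$ and $Z=R(H-\Pi)R$, so that $\|Z\|\le n^{2\delta}$. Put

$$\Lambda_1={\rm Tr}(Z^{s-1}RHSHR),\qquad\Lambda={\rm Tr}(Z^{s-2}RHTHR).$$

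Convexity of $Y\mapsto{\rm Tr}\,Y^s$, together with (5) and $\pm SG_{k-1}S\preceq n^\delta T$, gives

$${\rm Tr}\,Z^s\le{\rm Tr}\,Y_{k-1}^s+s\Lambda_1/n+C\Lambda/n.\tag{7}$$

Next, $Y_k=Z-\pi_k^{-1}zz^\top$, where $z=b-e_k$ and $b=RHa_k$. We have $Ze_k=0$. Typicality and $u_{k-1}(R^2)\le C$ give $\|z\|^2\le C(1+w_k)$.

Expand ${\rm Tr}\,Y_k^s$. A term containing $m\ge2$ copies of $zz^\top$ equals $\pm\pi_k^{-m}\prod_{l\le m}z^\top Z^{j_l}z$, with $\sum_lj_l=s-m$. By Hölder's inequality for the spectral measure of $z$, its modulus is at most

$$C\|z\|^{2m-2}\,z^\top|Z|^{s-m}z\le C(1+w_k)^s(1+b^\top Z^{s-2}b).$$

Since $|\pi_k^{-1}-1|\,\|Z\|\le1$, it follows that

$${\rm Tr}\,Y_k^s\le{\rm Tr}\,Z^s-s\,b^\top Z^{s-1}b+C(1+w_k)^s(1+b^\top Z^{s-2}b).$$

Now $\mathbb E_k[b^\top Z^{s-1}b]=\Lambda_1/n$. Atypical $x_k$ contribute $O(1)$ to this mean, because the integrand has modulus at most $n^{O(1)}w_k$. The terms in $\Lambda_1$ therefore cancel against (7), and on $\mathcal E_k$,

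$$\mathbb E_k\big[1_{\mathcal E_k'}{\rm Tr}\,Y_k^s\big]\le{\rm Tr}\,Y_{k-1}^s+C+C\Lambda/n .$$

To bound $\Lambda$, write $RHT^{1/2}=ZR^{-1}T^{1/2}+RT^{1/2}$, where $\|R^{-1}T^{1/2}\|\le1$. Young's inequality gives

$$\Lambda\le4\,{\rm Tr}\,Z^s+2\,{\rm Tr}(RTR)^{s/2}\le4\,{\rm Tr}\,Z^s+n^{1+o(1)}.$$

Also $\|Z-Y_{k-1}\|_s\le\|Z-Y_{k-1}\|_2\le Cn^{3\delta-1/2}$, so ${\rm Tr}\,Z^s\le2^s({\rm Tr}\,Y_{k-1}^s+1)$.

Thus $m_k=\mathbb E[1_{\mathcal E_k'}{\rm Tr}\,Y_k^s]$ satisfies $m_k\le(1+C/n)m_{k-1}+n^{o(1)}$ with $m_0=0$. Hence $m_k\le n^{1+o(1)}$. Since $\|G_k\|\le1+\|Y_k\|$, Markov's inequality gives $\mathbb P(\mathcal E_k',\ \|G_k\|>n^\delta)\le Cn^{2-s\delta}$. ∎

### A.3 Bias and variance

Assume $\|f\|_q=O(1)$. Represent $g\in\mathcal H$ by $\theta=(\Sigma+\lambda)^{1/2}g$, so that $g(x)=\sqrt n\,\psi(x)^\top\theta$ and $\|g\|_q^2=\theta^\top S\theta$. The function $f_\lambda$ is represented by $\theta_\lambda=\sqrt n\,\mathbb E_q[f\psi]$, whose norm is at most $\|f\|_q$. Put

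$$\tilde y_i=\sqrt{w_i/n}\;y_i,\qquad r_i=\tilde y_i-a_i^\top\theta_\lambda,\qquad\mu=n\mathbb E[a_ir_i]=(I-S)\theta_\lambda,$$

$$\mathcal R=n\mathbb E[w_ir_i^2]=\chi\sigma_\varepsilon^2+\mathbb E_p[w^2(f-f_\lambda)^2].$$

By (4), on $\Omega$ the estimator that uses $c_0$ is represented by

$$\theta^\circ=(I-S)^{-1}A_n^\top\Gamma_n^{-1}\tilde y=\Pi G_n(0,\tilde y).$$

Since $M_n(\theta_\lambda,0)=(\mu,\tilde y-r)$, we have $\theta^\circ-\theta_\lambda=\Pi G_n(-\mu,r)$.

Let $\xi_0=0$. Define $\xi_k=\Pi G_k(-t_k\mu,r_{\le k})$ on $\mathcal E_k'$, and $\xi_k=\xi_{k-1}$ elsewhere. Then $\xi_n=\theta^\circ-\theta_\lambda$ on $\Omega$.

**Lemma A.2.** *We have $\mathbb E\|R\xi_k\|^2\le Cn^\delta$ and $\|\mathbb E\xi_k\|\le Cn^{3\delta-\epsilon/2}$ for all $k$. If $\|f\|_{L^8(q)}=O(1)$, then for $B\in\{S,B_0\}$,*

$$\mathbb E\,\xi_n^\top B\xi_n=\frac{\tau(B)\,\mathcal R}{1-\rho}+O(n^{-\epsilon/5}).$$

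*Proof.* On $\mathcal E_k$ put $\xi_k^-=\Pi H_k(-t_k\mu,r_{<k})$, $h_k=r_k-a_k^\top\xi_k^-$ and $N_k=1+\|\xi_{k-1}\|$. The identity $H_k=G_{k-1}+G_{k-1}SH_k/n$ gives

$$\xi_k^--\xi_{k-1}=-\tfrac1n\Pi G_{k-1}(\mu-S\xi_k^-)=-\Pi G_{k-1}\mathbb E_k[a_kh_k].$$

Hence $\|\xi_k^--\xi_{k-1}\|\le Cn^{\delta-1}N_k$ and $\mathbb E_kh_k^2\le CN_k^2/n$. By (5), the increment $d_k=\xi_k-\xi_{k-1}$ is

$$d_k=1_{\mathcal E_k'}\,\Pi\big(\pi_k^{-1}H_ka_kh_k-G_{k-1}\mathbb E_k[a_kh_k]\big).\tag{8}$$

*The mean.* For any scalar variable $U$, we have $\|\mathbb E_k[a_kU]\|\le(\mathbb E_kU^2/n)^{1/2}$. Apply this together with (6) and the bound on $H_k-G_{k-1}$, and treat atypical $x_k$ by Cauchy–Schwarz. This gives

$$\|\mathbb E_kd_k\|\le Cn^{2\delta-\epsilon/2-1}N_k.\tag{9}$$

*An a priori bound.* Put $L_k=n\mathbb E_k[1_{\mathcal E_k'}w_kh_k^2]$. Since $w_k\le n^\delta$ on $\mathcal E_k'$ and $S_2\preceq R^2$, we have $L_k\le C(n^\delta+\|R\xi_{k-1}\|^2)$. Typicality gives $\|R\Pi H_k\psi_k\|\le C$. So (8) and (9) imply

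$$\mathbb E\|R\xi_k\|^2\le(1+C/n)\,\mathbb E\|R\xi_{k-1}\|^2+Cn^{\delta-1}.$$

This proves the first claim. Summing (9) proves the second.

*The second moment.* For $B\in\{S,S_2,B_0\}$ let $F_k(B)=\mathbb E\,\xi_k^\top B\xi_k$. On $\mathcal E_k'$ we have $\pi_k^{-2}\psi_k^\top H_kBH_k\psi_k=\bar u_k(B)+O(n^{-\epsilon/4})$. Hence (8), (9) and the a priori bound give

$$n\big(F_k(B)-F_{k-1}(B)\big)=\bar u_k(B)\,\mathbb EL_k+O(n^{-\epsilon/5}).$$

In $\mathbb EL_k$ we may replace $\xi_k^-$ by $\xi_{k-1}$ at a cost $O(n^{-1/2})$. We may then drop the indicator. Indeed, $\|\xi_{k-1}\|\le Cn(1+\|r\|)$ always, so by the $L^8$ hypothesis the conditional mean of the integrand given $X$ has $L^2$ norm $O(n^4)$. The indicator depends only on $X$, and Lemma A.1 applies. Thus

$$\mathbb EL_k=\mathcal R-2n\,\mathbb E[w_kr_ka_k]^\top\mathbb E\xi_{k-1}+F_{k-1}(S_2)+O(n^{-1/2}).$$

Here $\mathcal R\le C+C\|S_2\|\le n^{o(1)}$ and $\|n\mathbb E[w_kr_ka_k]\|^2\le\mathcal R\|S_2\|$, so the middle term is $O(n^{-\epsilon/3})$. We conclude that

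$$F_k(B)=\frac1n\sum_{j\le k}\frac{\tau(B)}{1-\rho t_j}\big(\mathcal R+F_{j-1}(S_2)\big)+O(n^{-\epsilon/5}).$$

By (3), $\tau(S_2)=\mathbb E_p[w^2\psi^\top S\psi]=\rho+O(n^{-\epsilon})$. The case $B=S_2$ and Gronwall's inequality give $\mathcal R+F_k(S_2)=\mathcal R/(1-\rho t_k)+O(n^{-\epsilon/5})$. Substitute this back and use $\int_0^1(1-\rho t)^{-2}\mathrm dt=(1-\rho)^{-1}$. ∎

**Proof of Theorem 4.1.** It remains to pass from $c_0$ to $\hat c$.

On $\Omega$, the matrix $Q(c_0)=(\lambda n)^{-1}W^{1/2}\Gamma_n^{-1}W^{1/2}$ is positive definite on the retained points and has norm $O(n^{2\delta})$. Also $(\Gamma_n^{-1})_{nn}=1/\pi_n$. By exchangeability and (6), there is an event $\Omega'\subset\Omega$, determined by $X$ and of probability $1-O(n^{-140})$, on which

$$\max_i|(\Gamma_n^{-1})_{ii}-1|\le Cn^{\delta-\epsilon/2},\qquad n/2\le{\rm Tr}\,W\le2n .$$

On $\Omega'$, the value $c_0$ solves the trace equation in (2) up to $O(n^{1+\delta-\epsilon/2})$. For $|c-c_0|\le n^{-3\delta}$, the derivative of the trace is ${\rm Tr}\,Q(c)^2\ge({\rm Tr}\,Q(c))^2/n\ge n/C$. Therefore $|\hat c-c_0|\le Cn^{\delta-\epsilon/2}$.

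Replacing $c_0$ by $\hat c$ subtracts $(\hat c-c_0)W/(\lambda n)$ from $\Gamma_n$. Both $\Gamma_n^{-1}$ and $(I-S)^{-1}A_n^\top\Gamma_n^{-1}$ are, up to sign, blocks of $G_n$. So the representative $\hat\theta$ of $\hat f$ satisfies, on $\Omega'$,

$$\|\hat\theta-\theta^\circ\|\le Cn^{4\delta-\epsilon/2}\|\tilde y\|,\qquad\text{where }\ \mathbb E\|\tilde y\|^2=\|f\|_q^2+\sigma_\varepsilon^2 .$$

Outside $\Omega'$ a crude bound suffices. We always have $0\le\hat c\le1$, because $Q(0)\preceq W/(\lambda n)$ and $Q(c)_{ii}\ge(K_{ii}-c+\lambda n/w_i)^{-1}$. For $c\in[0,\hat c]$,

$$\|Q(c)\|\le\frac{{\rm Tr}\,W}{\lambda n},\qquad Q(c)=\big(I-Q(c)(K-c)\big)\frac W{\lambda n}.$$

These imply

$$\|\Phi^\top Q(c)y\|_q\le Cn^3(1+\max_iw_i)^2\|\tilde y\|.\tag{10}$$

By Hölder's inequality, the complement of $\Omega'$ contributes $O(1/n)$ to the first moment. Under the $L^8$ hypothesis the same holds for the second moment.

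Lemma A.2 now gives part 1, by homogeneity in $f$. With $B=S$ it gives $\mathbb E\|\hat f-f_\lambda\|_q^2=\frac{\rho}{1-\rho}\,\mathcal R/\chi+O(n^{-\epsilon/5})$. Part 1 controls the cross term in the excess risk, which proves part 2.

For part 3, take $B_0=\theta_h\theta_h^\top$ with $\theta_h=\sqrt n\,\mathbb E_q[h\psi]$, so that $\tau(B_0)\le1/n$. Taking $f=0$ and unit noise gives $\mathsf V$. Finally, $\mathbb E\,{\rm Tr}\,Q(\hat c)=1/\lambda=O(n)$, so the rule is regular. ∎

### A.4 A deterministic equivalent for all diagonals

The local notation of A.2 and A.3 is not used below. Fix $M\ge1$, and let $P$ be the spectral projection of $\Sigma$ on $[1/(Mn),M/n]$. Constants may now depend on $M$.

For $A\in\mathcal A=\{P,SP,n\Sigma P\}$ and $b\in[0,M]^n$, with $B={\rm diag}(b)$, define

$$\ell_{A,b}(\Delta)=\frac1n{\rm Tr}(B\Phi A\Phi^\top Q)=\frac1n\sum_ib_i\,\phi_i^\top Ag_i .$$

**Lemma A.3.** *There are random variables with $\mathbb EZ_1^2\to0$ and $\mathbb EZ_2^4\le C$ such that every complex $n\times n$ matrix $F$ with $\|F\|\le1$ satisfies*

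$$n^{-1/2}\|P\Phi^\top F\|_2\le Z_1+Z_2\big(\|F\|_2^2/n\big)^{1/4}.$$

*Proof.* Let $\Sigma'=\mathbb E_p\phi\phi^\top$, and let $P_1$ be the spectral projection of $P\Sigma'P$ on $(2M/n,\infty)$. Then ${\rm Tr}\,P_1\Sigma\le\frac12{\rm Tr}\,P_1\Sigma'$, while the two traces differ by $O(n^{-\epsilon})$ by (3). So $Z_1=n^{-1/2}\|\Phi P_1\|_2$ satisfies $\mathbb EZ_1^2={\rm Tr}\,P_1\Sigma'\to0$.

With $P_2=P-P_1$,

$$\mathbb E\|\Phi P_2\|_4^4\le n+n^2\,{\rm Tr}\big[(P_2\Sigma'P_2)^2\big]\le(1+2M)n.$$

Take $Z_2=n^{-1/4}\|\Phi P_2\|_4$, and use Hölder's inequality with $\|F\|_4^4\le\|F\|_2^2$. ∎

**Lemma A.4.** *Fix $\eta,\alpha>0$, and let $\mathcal L$ be either $\mathbb R+\mathrm i\eta$ or $[\eta,\infty)$. To each $\Delta\in(\mathcal L\cup\{\infty\})^n$ one can measurably attach a nonrandom $\Delta'\in\mathcal L^n$ and a nonrandom number $c$, with ${\rm Im}\,c\ge0$ in the first case and $c\ge0$ in the second, such that the following holds. Put*

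$$\omega_i=(\Delta_i'+c)^{-1},\qquad m=\sum_i\omega_i,\qquad\Xi=\Sigma(I+m\Sigma)^{-1}.$$

*Then $c={\rm Tr}\,\Xi+o(1)$ uniformly in $\Delta$, and*

$$\limsup_n\ \mathbb E\sup_{\Delta,\,b,\,A}\Big|\ell_{A,b}(\Delta)-\frac{b^\top\omega}n{\rm Tr}(A\Xi)\Big|\le\alpha .$$

*Proof. Step 1: rounding.* Given $\beta\in(0,1)$, choose a finite set $\mathcal D\subset\mathcal L$ and round each $\Delta_i$ to some $\Delta_i'\in\mathcal D$ with $|1/\Delta_i-1/\Delta_i'|\le\beta$. Both inverses have norm at most $1/\eta$, and

$$Q-Q'=(I-QK)(\Delta^{-1}-\Delta'^{-1})(I-KQ').$$

Since ${\rm Tr}\,K\le n$, the matrix $K$ is the sum of a matrix of rank at most $\beta^{1/4}n$ and a matrix of norm at most $\beta^{-1/4}$. Hence all but $2\beta^{1/4}n$ singular values of $Q-Q'$ are $O(\beta^{1/2})$, and $\|Q-Q'\|_2^2\le C\beta^{1/4}n$.

By Lemma A.3, $|\ell(\Delta)-\ell(\Delta')|\le C(Z_1+Z_2\beta^{1/16})$, with $C$ independent of $\beta$. Choose $\beta$ so that the mean of this bound is eventually at most $\alpha$. It remains to treat $\Delta\in\mathcal D^n$ with error $o(1)$. Constants may now depend on $\mathcal D$.

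*Step 2: deterministic bounds.* Put $L=\Phi^\top Q$ and $U=I-L\Phi=(I+\Phi^\top\Delta^{-1}\Phi)^{-1}$. Choose $\vartheta\in[0,\pi/2)$ such that ${\rm Re}(e^{-\mathrm i\vartheta}z)>0$ for all $z\in\mathcal D$. Then

$${\rm Re}\big(e^{-\mathrm i\vartheta}(K+\Delta)\big)\succeq\cos\vartheta\,K,\qquad{\rm Re}\big(e^{\mathrm i\vartheta}U^{-1}\big)\succeq\cos\vartheta\,I .$$

It follows that $\|L\|,\|U\|\le C$ and ${\rm Re}(e^{-\mathrm i\vartheta}U)\succeq0$. Moreover, ${\rm Im}\,U\succeq0$ in the first case and $U\succ0$ in the second.

Let $L_i,U_i$ be the same operators with point $i$ discarded. They obey the same bounds. The Sherman–Morrison formula gives

$$Q_{ii}=\frac1{\Delta_i+\phi_i^\top U_i\phi_i},\quad g_i=Q_{ii}U_i\phi_i,\quad U_i-U=\frac{g_ig_i^\top}{Q_{ii}},\quad L=L_i+g_i(e_i-L_i^\top\phi_i)^\top,\tag{11}$$

and $1/C\le|Q_{ii}|\le1/\eta$.

*Step 3: uniform concentration.* For $\gamma>0$, let $\tilde L,\tilde g_i$ correspond to the constant diagonal $1/\gamma$, and put

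$$\tilde\ell=\frac1n{\rm Tr}\big(B(I+\gamma K)^{-1}\Phi AL\big)=\frac1{\gamma n}{\rm Tr}(B\tilde L^\top AL).$$

Lemma A.3, applied to $F=\gamma K(I+\gamma K)^{-1}$, gives $|\ell-\tilde\ell|\le C(Z_1+Z_2\gamma^{1/4})$, with $C$ independent of $\gamma$.

Fix $\gamma,\Delta,b$. With $N=L_iB\tilde L_i^\top$, formula (11) shows that adding point $i$ changes $\gamma n\tilde\ell$ by

$$-\phi_i^\top NAg_i-\tilde g_i^\top AN\phi_i+(\tilde g_i^\top Ag_i)(b_i+\phi_i^\top N\phi_i).$$

This is a bounded Lipschitz function of six quadratic forms in $\phi_i$. Their operators are bounded and do not depend on $x_i$. Resampling $x_i$ therefore changes $n\tilde\ell$ by at most $C$, and by $O(n^{-\epsilon})$ in $L^2$ conditionally on the other points, by (3).

So the Doob martingale increments of $n\tilde\ell$ are bounded and have conditional variance $O(n^{-2\epsilon})$. For fixed $t$, the real and imaginary parts of each increment have conditional moment generating function at most $1+C_tn^{-2\epsilon}$ at $\pm t$. Consequently, for every fixed $t,u>0$,

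$$\mathbb P(|\tilde\ell-\mathbb E\tilde\ell|>u)\le4\exp\big(-tun/2+o(n)\big).$$

Since $t$ is arbitrary, we can take a union bound over $\Delta\in\mathcal D^n$ and $b\in\{0,M\}^n$. Linearity extends the bound to all $b$. As $\tilde\ell$ is bounded, letting $n\to\infty$ and then $\gamma\to0$ gives

$$\mathbb E\sup_{\Delta\in\mathcal D^n,\,b,\,A}|\ell-\mathbb E\ell|\to0.\tag{12}$$

*Step 4: the mean.* Fix $\Delta\in\mathcal D^n$. For the moment let $c={\rm Tr}\,\Sigma U$ be random, and define $\omega,m,\Xi$ from it. By Step 2, $m/n$ lies in a fixed compact subset $\mathcal M$ of $\{z:{\rm Re}(e^{\mathrm i\vartheta}z)>0\}$.

Let $A'$ be deterministic with $\|A'\|\le C$. By (11), $|{\rm Tr}\,\Sigma A'(U_i-U)|\le C\|\Sigma g_i\|$. Also $\sum_i\|\Sigma g_i\|^2=\|\Sigma L\|_2^2\le C$. Together with (3) and (11), this gives

$$\frac1n\sum_i\mathbb E\big|\phi_i^\top A'g_i-\omega_i{\rm Tr}(\Sigma A'U)\big|\le Cn^{-\epsilon}.\tag{13}$$

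For $A\in\mathcal A\cup\{I\}$, the operators $n\Sigma(I+nz\Sigma)^{-1}A$ are uniformly bounded and Lipschitz in $z\in\mathcal M$. A finite net therefore extends (13), with error $o(1)$, to the random operator $A'=n\Xi A$. Since $\sum_ig_i\phi_i^\top=I-U$, summing over $i$ gives

$${\rm Tr}(\Xi A)={\rm Tr}\big((I+m\Sigma)\Xi AU\big)+o(1)={\rm Tr}(\Sigma AU)+o(1)\quad\text{in }L^1.\tag{14}$$

All these errors are uniform in $\Delta$. By Markov's inequality, for each $\Delta$ there is a realization of the sample at which the errors in (12), in (13) for $A'\in\mathcal A$, and in (14) are all $o(1)$. Define the nonrandom $c$ to be its value at that realization.

Then (14) with $A=I$ gives $c={\rm Tr}\,\Xi+o(1)$. Also $\mathbb E\ell_{A,b}=n^{-1}b^\top\omega\,{\rm Tr}(A\Xi)+o(1)$, uniformly in $\Delta$ and $b$. One more use of (12) completes the proof. ∎

### A.5 Lower bounds

Let $\Delta$ be a rule that corrects the shift, and write $V_X=\sum_i\|g_i\|_q^2=\|\Sigma^{1/2}\Phi^\top Q\|_2^2$. We need two consequences of Definition 1.

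*Centering determines the mean of $\ell$.* Let $b_i=b(x_i)$ for a function $b$ with values in $[0,M]$. Let $\varphi_j$ be $L^2(q)$-orthonormal eigenfunctions spanning the range of $P$, with $A\varphi_j=\alpha_j\varphi_j$ and $S\varphi_j=s_j\varphi_j$. Then

$$\ell_{A,b}(\Delta)=\frac1n\sum_j\alpha_j\Big\langle\sum_ib(x_i)\varphi_j(x_i)g_i,\ \varphi_j\Big\rangle_q .$$

The inner sum is the noiseless fit to the bounded target $b\varphi_j$. There are at most $Mn$ indices $j$, and $\sum_j\varphi_j^2\le Mn$ pointwise. Hence $\sum_j(\|b\varphi_j\|_p+\|b\varphi_j\|_q)\le Cn$. Since $n^{-1}\sum_j\alpha_js_j\varphi_j^2=\psi^\top A\psi$, equation (3) gives

$$\mathbb E\ell_{A,b}(\Delta)=\mathbb E_q[b\,\psi^\top A\psi]+O(\mathsf B)=\mathbb E_q[b]\,\tau(A)+o(1).\tag{15}$$

*Regularity allows a small perturbation.* Let $z=\mathrm i\eta$, or $z=\eta$ if the rule is nonnegative. Replacing $\Delta$ by $\Delta+z$ replaces $Q$ by $Q_z=Q-QF$, where $F=zQ(I+zQ)^{-1}$. We have $\|F\|\le1$, and regularity gives $\lim_{\eta\to0}\limsup_n\mathbb E\|F\|_2^2/n=0$. Moreover,

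$$|\ell(\Delta)-\ell(\Delta+z)|\le\tfrac1n\|FB\Phi P\|_2\,\|A\Phi^\top Q\|_2\le Cn^{-1/2}\|P\Phi^\top BF\|_2\sqrt{V_X}.$$

Lemma A.3, Hölder's inequality and $\mathsf V=O(1)$ now give

$$\lim_{\eta\to0}\limsup_n\ \mathbb E\,|\ell_{A,b}(\Delta)-\ell_{A,b}(\Delta+z)|=0.\tag{16}$$

Below, $o_*(1)$ denotes an error that vanishes when $n\to\infty$, then $\alpha\to0$, then $\eta\to0$, with $M$ fixed.

**Proof of Theorem 4.2.** Apply Lemma A.4 to $\Delta+\mathrm i\eta$. Put $\kappa={\rm Tr}(P|\Xi|^2)$ and $v=\eta^{-1}{\rm Im}\,{\rm Tr}(P\Xi)$. We have the identities

$${\rm Im}\,\Xi=(-{\rm Im}\,m)\,|\Xi|^2,\qquad-{\rm Im}\,m=(\eta+{\rm Im}\,c)\,\|\omega\|^2 .$$

They show that $v=(1+{\rm Im}\,c/\eta)\|\omega\|^2\kappa\ge0$. They also show that ${\rm Im}\,c={\rm Im}\,{\rm Tr}\,\Xi+o(1)\ge\eta v-o(1)$. Therefore

$$\|\omega\|^2\kappa\le\frac v{1+v}+o(1).\tag{17}$$

Next we compare $v$ with the variance. Since $-{\rm Im}\,Q_z=\eta Q_zQ_z^*\preceq\eta Q^2$,

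$$-\eta^{-1}{\rm Im}\,\ell_{n\Sigma P,\mathbf 1}(\Delta+\mathrm i\eta)\le V_X .$$

The equivalent of this $\ell$ in Lemma A.4 is $m\,{\rm Tr}(\Sigma P\Xi)={\rm Tr}\,P\Sigma-{\rm Tr}\,P\Xi$. Hence $\mathbb Ev\le\mathsf V+\alpha/\eta+o(1)$.

Now take $A=SP$ and $b=w\wedge M$. By Cauchy–Schwarz,

$$\Big|\frac{b^\top\omega}n{\rm Tr}(SP\Xi)\Big|^2\le\frac{\|b\|^2}n\cdot\frac{\mathcal N_2}n\cdot\|\omega\|^2\kappa ,$$

and $\mathbb E\|b\|^2/n\le\chi$. Combine this with (15)–(17), Lemma A.4 and the concavity of $v/(1+v)$ to obtain

$$\mathbb E_q[w\wedge M]\;\tau(SP)\le\Big(\frac{\rho\,\mathsf V}{1+\mathsf V}\Big)^{1/2}+o_*(1).$$

It remains to remove $M$. We have $\mathbb E_q[w\wedge M]\ge\chi-\mathbb E_pw^3/M$. At most $n/M$ eigenvalues of $\Sigma$ exceed $M/n$, and those below $1/(Mn)$ contribute at most $1/(Mn\lambda^2)$ to $\mathcal N_2$. So $\tau(SP)\ge\tau(S)-O(1/M)$, with an implied constant independent of $M$.

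Letting $M\to\infty$ gives $\rho\le\mathsf V/(1+\mathsf V)+o(1)$. Since $\mathsf V=O(1)$, both claims follow. ∎

Corollary 4.3 follows from Theorems 4.1 and 4.2.

**Proof of Theorem 4.4.** Let the rule be nonnegative, and apply Lemma A.4 to $\Delta+\eta$. Let $P_0$ be the spectral projection of $\Sigma$ on $[0,1/(Mn))$, and put

$$\zeta={\rm Tr}\,P\Xi,\qquad\zeta_0=\lambda\,{\rm Tr}\,PS,\qquad\gamma=({\rm Tr}\,P_0\Sigma-1/M)_+ .$$

For large $M$, the quantity $\zeta_0\ge\lambda n\,\tau(SP)$ is bounded away from zero by hypothesis.

For large $n$ we have $\eta+c\ge{\rm Tr}\,\Xi$, so $0<\omega_i\le1/{\rm Tr}\,\Xi$ and $m\,{\rm Tr}\,\Xi\le n$. It follows that

$${\rm Tr}\,P_0(\Sigma-\Xi)=m\,{\rm Tr}(P_0\Sigma\Xi)\le1/M .$$

Thus ${\rm Tr}\,\Xi\ge\zeta+\gamma$, and $\omega_i\zeta\le\zeta/(\zeta+\gamma)$ for every $i$.

We use (15), (16) and Lemma A.4 twice. The choice $A=n\Sigma P$, $b=1$ gives $\mathbb E\zeta=\zeta_0+o_*(1)$. Next let $E=\{w>n/\mathcal N_1\}$, and choose $A=P$, $b=1_E$. The law of large numbers and Jensen's inequality give

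$$q(E)\frac{\zeta_0}{\lambda n}\le p(E)\,\mathbb E\frac\zeta{\zeta+\gamma}+o_*(1)\le p(E)\frac{\zeta_0}{\zeta_0+\gamma}+o_*(1).$$

Finally,

$$\lambda\mathcal N_1\le\zeta_0+{\rm Tr}\,P_0\Sigma+\lambda n/M\le\zeta_0+\gamma+(1+\lambda n)/M.$$

Letting $M\to\infty$ yields $q(E)-(n/\mathcal N_1)\,p(E)\le o(1)$. The left side equals $\mathbb E_p(w-n/\mathcal N_1)_+$.

For the converse, $\rho\le\|w\|_\infty\mathcal N_1/n$, so Theorem 4.1 applies. Replace $\hat c$ by $\min(\hat c,\lambda n/\|w\|_\infty)$. The resulting rule is nonnegative, and it is regular because the trace of $Q$ can only decrease. It agrees with (2) on $\Omega'$, where $\hat c=\lambda\mathcal N_1+o(1)$, and it obeys (10) elsewhere. Hence it corrects the shift. ∎
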